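# Damped Gauss–Newton Algorithms for CANDECOMP/PARAFAC: the Exact Step with Rank Exponent 4.094

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the damped Gauss–Newton (dGN) algorithm for a rank-$R$ CANDECOMP/PARAFAC (CP) decomposition of an $I_1\times\dots\times I_N$ tensor solves a linear system of order $RT$, where $T=\sum_nI_n$. Apart from the gradient and $O(TR^2)$ operations, Phan, Tichavský and Cichocki solve it at cost $O(N^3R^6)$. Later methods, even when supplied with the fastest known matrix multiplication, do not bring the exponent of $R$ below $4.25$. We compute the same step, exactly and deterministically, in $O(N^2R^{4.094})$ arithmetic operations, for all real or complex factors and every positive damping parameter. We also prove that a solver with exponent below $4$ would solve general sparse linear systems to arbitrary accuracy in subquadratically many operations. Two further variants use only ordinary matrix multiplication. Their costs are quartic in $R$ when one factor is well conditioned, and cubic in $R$ when each factor has boundedly many outlying singular values.

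## 1. Introduction

Collinear components slow down alternating methods for the CP decomposition, and the dGN (Levenberg–Marquardt) algorithm is a standard remedy. Its price is a linear solve with the approximate Hessian. The main theorem of Phan, Tichavský and Cichocki [14, Theorem 4.1] reduces this solve to one of order $NR^2$, which costs $O(N^3R^6)$ operations. For large ranks this term dominates the iteration.

In this paper we obtain the same update in $O(N^2R^{4.094})$ operations, with no assumption on the factors. The reduced matrix can be applied to many vectors at once by a very rectangular matrix product, which is cheaper per vector than a square one. An explicit diagonal scaling guarantees that a block Krylov method can exploit this without breakdown and without random choices. All results count operations in exact arithmetic; we make no claim about floating-point stability.

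Section 2 fixes notation and Section 3 reviews existing algorithms. Section 4 contains the main theorem, two variants for collinear data and a comparison of costs. Complex tensors are treated in Section 5. Section 6 gives the reduction from sparse linear systems, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Tensor notation and the CP model

We write $\otimes$, $\odot$ and $\circledast$ for the Kronecker, Khatri–Rao and Hadamard products. An empty Hadamard product is the all-ones matrix. Norms are Euclidean or spectral, $\preceq$ is the Loewner order, and $\|x\|_M^2=x^\top Mx$. A tuple of matrices is identified with the concatenation of their vectorizations.

**Definition 2.1 (CP model).** A tensor $\mathcal Y\in\mathbb R^{I_1\times\dots\times I_N}$, $N\ge2$, is approximated by
$$\widehat{\mathcal Y}=\sum_{r=1}^Ra_r^{(1)}\circ\dots\circ a_r^{(N)},$$
with factors $A^{(n)}=[a^{(n)}_1,\dots,a^{(n)}_R]\in\mathbb R^{I_n\times R}$. We put $T=\sum_nI_n$, $J=\prod_nI_n$, and
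$$C^{(n)}=A^{(n)\top}A^{(n)},\qquad \Gamma^{(n)}=\mathop{\circledast}_{k\ne n}C^{(k)},\qquad \Gamma^{(n,m)}=\mathop{\circledast}_{k\ne n,m}C^{(k)}.$$

**Notation 2.2 (Matrix multiplication).** Let $\omega(k)$ be the infimum of the exponents $e$ for which an $R\times R$ matrix and an $R\times\lceil R^k\rceil$ matrix can be multiplied in $O(R^e)$ operations. Put $\omega=\omega(1)$. Clearly $\omega(k)\ge1+k$. For numerical values we use
$$\omega\le\frac94,\qquad \omega(k)\le1+k+\frac1{4k}\quad(k\ge\tfrac12).\tag{2.1}$$
The first bound is from [11]. The second is [20, Corollary 1.2]; see also [2, Theorem 1.2].

## 3. CP algorithms

Let $\mathcal J$ be the Jacobian of $\operatorname{vec}\widehat{\mathcal Y}$ with respect to the factors, and let $\mu>0$. The dGN algorithm adds to the factors the solution $x=(X_1,\dots,X_N)$ of
$$H_\mu x=g,\qquad H_\mu=\mathcal J^\top\mathcal J+\mu I.\tag{3.1}$$
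The gradient $g=(E_1,\dots,E_N)$ has blocks $E_n=Y_{(n)}(\odot_{k\neq n}A^{(k)})-A^{(n)}\Gamma^{(n)}$, where $Y_{(n)}$ is the mode-$n$ unfolding. It costs $O(NRJ+TR^2)$ operations.

Paatero [12] solved (3.1) by Cholesky factorization, in $O(R^3T^3)$ operations. Phan, Tichavský and Cichocki [14, Theorem 4.2] found the identity
$$H_\mu=G_\mu+ZKZ^\top,\tag{3.2}$$
where
$$G_\mu=\operatorname{blkdiag}\big((\Gamma^{(n)}+\mu I)\otimes I_{I_n}\big),\qquad Z=\operatorname{blkdiag}(I_R\otimes A^{(n)}).$$
The symmetric matrix $K$ acts on tuples $u=(U_1,\dots,U_N)$ of $R\times R$ matrices by
$$(Ku)_n=\sum_{m\ne n}\big(\Gamma^{(n,m)}\circledast U_m\big)^\top.\tag{3.3}$$
Set $\widetilde\Gamma^{(n)}=(\Gamma^{(n)}+\mu I)^{-1}$ and
$$\Psi=Z^\top G_\mu^{-1}Z,\qquad \Phi=I+\Psi K,\qquad w=Z^\top G_\mu^{-1}g.$$
Then $(\Psi u)_n=C^{(n)}U_n\widetilde\Gamma^{(n)}$ and $\det H_\mu=\det G_\mu\det\Phi$. By (3.2), the vector $u=Z^\top x$ satisfies
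$$\Phi u=w,\qquad x=G_\mu^{-1}(g-ZKu).\tag{3.4}$$
The algorithm of [14] solves this system of order $NR^2$ by elimination.

The same authors later lowered the cost to $O(NR^6)$ [17], a bound also obtained by Huang and Fu [9]. Sorber, Van Barel and De Lathauwer [16] instead applied conjugate gradients (CG) with implicit products and a block diagonal preconditioner. This remains the usual approach for large ranks [19]. Singh, Ma, Yang and Solomonik [15, Table 1] give the cost of running CG to termination as $O(N^3I^2R^3)$ when all $I_n=I$. After compression to $I\le R$, this is quintic in $R$.

Our solver builds on a different line of work. Eberly, Giesbrecht, Giorgi, Storjohann and Villard [8] invert black-box matrices through block Krylov and block Hankel matrices; see also [6, 13]. The stacked-identity starting block and the two-sided diagonal scaling used below are theirs. They choose the scaling at random, whereas Theorem 4.2 gives an explicit choice for positive definite matrices.

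## 4. Faster damped Gauss–Newton algorithm

**Theorem 4.1 (Faster dGN algorithm).** *Fix $\theta\in[0,2]$ and $\varepsilon>0$, and put*
$$\beta(\theta)=\max\{\,2-\theta+\omega(1+\theta),\ \ 2+\theta(\omega-1)\,\}.$$
*Given arbitrary real factors, $\mu>0$ and any $g=(E_1,\dots,E_N)$, the dGN update*
$$\boxed{A^{(n)}\leftarrow A^{(n)}+\big(E_n-A^{(n)}F_n\big)\widetilde\Gamma^{(n)},\qquad (F_1,\dots,F_N)=K\Phi^{-1}w,}\tag{4.1}$$
*can be computed exactly, with no random choices and no pivoting, in*
$$O\big(TR^2+N^2R^{\beta(\theta)+\varepsilon}\big)$$
*arithmetic operations. For $\theta=(3+3\sqrt{21})/10$ one has*
$$\beta(\theta)\le\frac{19+3\sqrt{21}}8<4.0935 .$$
*In particular, if all $I_n\ge2$, the gradient and the update together cost $O(NRJ+TR^2+R^{4.094})$.*

To prove Theorem 4.1, we first construct a solver that accesses a positive definite matrix through a few products with wide blocks. We then apply it to $\Phi^\top\Phi$.

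### 4.1. Fast inverse through a graded block Krylov basis

**Theorem 4.2 (Graded Krylov basis).** *Let $M$ be symmetric of order $d=\ell s$, with $I\preceq M\preceq\kappa I$. Put $t=4\ell\kappa$ and*
$$D=\operatorname{blkdiag}(tI_s,t^2I_s,\dots,t^\ell I_s),\qquad B=DMD,\qquad V=[I_s,\dots,I_s]^\top\in\mathbb R^{d\times s}.$$
*Then $[V,BV,\dots,B^{\ell-1}V]$ is nonsingular.*

*Proof.* Order an orthonormal eigenbasis of $B$ by increasing eigenvalue, and split it into $\ell$ consecutive groups of size $s$. Let $\mathcal E_j$ be the span of the $j$th group. Since $D^2\preceq B\preceq\kappa D^2$, the min–max principle places the eigenvalues of this group in $[t^{2j},\kappa t^{2j}]$.

Let $x\in\mathcal E_j$ have blocks $x_1,\dots,x_\ell\in\mathbb R^s$. From $D^2\preceq B$ and $D^{-2}\preceq\kappa B^{-1}$ we get
$$t^{2k}\|x_k\|^2\le x^\top Bx\le\kappa t^{2j}\|x\|^2,\qquad t^{-2k}\|x_k\|^2\le\kappa\,x^\top B^{-1}x\le\kappa t^{-2j}\|x\|^2.$$
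Thus $\|x_k\|\le\sqrt\kappa\,t^{-|k-j|}\|x\|$. It follows that $\sum_{k\ne j}\|x_k\|\le\frac14\|x\|$ and $\|x_j\|\ge\frac34\|x\|$. Because $V^\top x=\sum_kx_k$,
$$\tfrac12\|x\|\le\|V^\top x\|\le\tfrac32\|x\|\qquad(x\in\mathcal E_j).\tag{4.2}$$

Suppose that some $y\ne0$ satisfies $V^\top B^iy=0$ for $0\le i<\ell$. Write $y=\sum_jy^{(j)}$ with $y^{(j)}\in\mathcal E_j$, and put $b_j(i)=\|B^iy^{(j)}\|$. Call $j$ *active at time $i$* if
$$b_j(i)\ge\frac1{3\ell}\max_kb_k(i).$$

At each time $i<\ell$ at least two indices are active. Indeed, if a maximizing index $j$ were the only one, then $V^\top B^iy=0$ and (4.2) would give
$$\tfrac12b_j(i)\le\tfrac32\sum_{k\ne j}b_k(i)<\tfrac12b_j(i).$$

Next, if $k$ is active at time $i$ and $j<k$, then
$$b_j(i+1)\le\kappa t^{2j}b_j(i)\le3\ell\kappa\,t^{2k-2}b_k(i)\le\frac{3\ell\kappa}{t^2}\,b_k(i+1)<\frac{b_k(i+1)}{3\ell}.$$
So no index below $k$ is active at time $i+1$.

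The largest active index is therefore at least $2$ at time $0$, and it increases strictly at each step. At time $\ell-1$ it is at least $\ell+1$, which is impossible. ∎

**Theorem 4.3 (Fast inverse).** *Fix $\tau>\omega$. In the setting of Theorem 4.2, with $\kappa$ given, a system $My=b$ can be solved without pivoting by $O(\ell)$ products of $M$ with matrices of at most $s$ columns and*
$$O\big(d^2+\ell s^\tau\log^3(2\ell)\big)$$
*further operations.*

The proof is in Appendix A.

### 4.2. Proof of Theorem 4.1

We need the cost of a block product with $\Phi$ and a computable bound on its condition number.

**Lemma 4.4 (Products and norms).**

(a) *Multiplying $\Phi$ or $\Phi^\top$ by $s$ vectors takes $2N$ products of an $R\times R$ matrix with an $R\times Rs$ matrix, and $O(NR^2s)$ further operations.*

(b) *Put $\sigma=\prod_n(1+\operatorname{tr}C^{(n)})$ and $\rho=1+N\sigma^2/\mu$. Then $\|\Phi\|\le\rho$ and $\|\Phi^{-1}\|\le\rho$.*

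*Proof.* (a) By (3.3), $(Ku)_n^\top$ is the coefficient of $z$ in $\circledast_{k\ne n}(C^{(k)}+zU_k)$. Prefix and suffix products modulo $z^2$ give all $N$ of these coefficients in $O(NR^2)$ operations.

To apply $\Psi$, place the $n$th blocks of the $s$ vectors side by side and multiply on the left by $C^{(n)}$. Then stack the results vertically and multiply on the right by $\widetilde\Gamma^{(n)}$. Up to transposition, both products have the stated shape. Finally, $\Phi^\top=I+K\Psi$.

(b) We have $\|Z\|^2\le\sigma$. Each block of $K$ is a permutation matrix times a diagonal matrix with entries of modulus at most $\sigma$, so $\|K\|\le N\sigma$. Multiplying out and using (3.2) verifies
$$\Phi^{-1}=I-Z^\top H_\mu^{-1}ZK.$$
Both bounds now follow from $G_\mu\succeq\mu I$ and $H_\mu\succeq\mu I$. ∎

Formula (4.1) restates (3.4), so it remains to solve $\Phi u=w$. Take $s=\lceil R^\theta\rceil$ and $\ell=\lceil NR^2/s\rceil$. Then $d=\ell s\le2NR^2$ and $\ell\le2NR^{2-\theta}$. Pad to order $d$ by setting
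$$M=\operatorname{blkdiag}(\rho^2\Phi^\top\Phi,\ I),\qquad b=(\rho^2\Phi^\top w,\ 0).\tag{4.3}$$
Lemma 4.4(b) gives $I\preceq M\preceq\rho^4I$, and the solution of $My=b$ is $(u,0)$.

Apply Theorem 4.3 with $\kappa=\rho^4$ and $\tau=\omega+\varepsilon/4$. By Lemma 4.4(a), the products with $M$ cost
$$O\big(\ell NR^{\omega(1+\theta)+\varepsilon}\big)=O\big(N^2R^{2-\theta+\omega(1+\theta)+\varepsilon}\big).$$
The further operations number
$$O\big(N^2R^4+NR^{2+\theta(\tau-1)}\log^3(2NR)\big).$$
Forming $C^{(n)}$, $\Gamma^{(n)}$, $\widetilde\Gamma^{(n)}$, $\rho$, $w$ and the update costs $O(TR^2+NR^3)$. Since $\beta(\theta)\ge4$, the general bound follows.

By (2.1),
$$\beta(\theta)\le\max\Big\{4+\frac1{4(1+\theta)},\ 2+\frac{5\theta}4\Big\}.$$
The two expressions agree when $5\theta^2-3\theta-9=0$. This gives the stated $\theta$ and the value $(19+3\sqrt{21})/8=4.09346\ldots$

For the last assertion, note that $J\ge2^N$. If $2^N\ge R^8$, then $N^2R^{4.0935}\le NR\cdot N2^{N/2}=O(NRJ)$. Otherwise $N<8\log_2R$, and $N^2R^{4.0935}=O(R^{4.094})$. ∎

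> **Algorithm 1: One exact dGN step**
>
> *Input:* the factors, $\mu$ and $g$. *Output:* the updated factors.
>
> 1. Compute $C^{(n)}$, $\widetilde\Gamma^{(n)}$, $w$ and $\rho$.
> 2. Define $M$ and $b$ by (4.3), and $D$, $B$, $V$ by Theorem 4.2. Do not form $M$ or $B$.
> 3. Compute $V^\top B^iV$ for $0\le i<2\ell$, using Lemma 4.4(a).
> 4. Recover the block Lanczos coefficients from these matrices (Appendix A).
> 5. Compute $(u,0)=DB^{-1}Db$ (Appendix A).
> 6. Set $(F_1,\dots,F_N)=Ku$ and apply (4.1).

### 4.3. Two variants for collinear factors

The gain in Theorem 4.1 depends on fast matrix multiplication. Under hypotheses that still allow arbitrarily strong collinearity, ordinary multiplication gives smaller exponents. The idea is to precondition with the Hessian of a nearby model that has simpler Gram matrices. A related closed form, for Cramér–Rao bounds when two factors have orthogonal columns, appears in [18].

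**Theorem 4.5 (Variants with ordinary multiplication).** *Let the factors have full column rank, let $x$ solve (3.1), and let $0<\delta<1$. A vector $\hat x$ with $\|\hat x-x\|_{H_\mu}\le\delta\|x\|_{H_\mu}$ can be computed at the following costs, uniformly in $\mu>0$.*

(a) *Suppose that one given factor, with its columns scaled to unit length, has condition number at most $\chi$. Whatever the conditioning of the other factors, the cost is*
$$O\big(TR^2+N^3R^4+\chi N^2R^3\log(2/\delta)\big).$$

(b) *Suppose that matrices $\widehat C^{(n)}$ are given with $\widehat C^{(n)}\preceq C^{(n)}\preceq\kappa_n\widehat C^{(n)}$, each as a diagonal matrix plus a sum of at most $k$ symmetric rank-one matrices, where $k\ge1$. With $p=k^{N-1}$, the cost is*
$$O\Big(TR^2+(NpR)^3+\sqrt{\kappa_1\cdots\kappa_N}\,\big(NR^3+(NpR)^2\big)\log(2/\delta)\Big).$$
*If all $\kappa_n=1$, the exact step costs $O(TR^2+(NpR)^3)$.*

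The proof is in Appendix B.

Suppose that all but $k$ eigenvalues of $C^{(n)}$ lie in an interval $[\lambda,\kappa_n\lambda]$. Replacing those in the interval by $\lambda$ gives a matrix $\widehat C^{(n)}$ as in (b). The other $k$ eigenvalues may be arbitrarily large or small.

For example, the benchmark factors of [14, Section 6] have $a_1=u_1$ and $a_r=u_1+\nu u_r$ for $r\ge2$, with orthonormal $u_r$. Their Gram matrix is $\mathbf 1\mathbf 1^\top+\nu^2\operatorname{diag}(0,1,\dots,1)$. At these factors the exact step costs $O(TR^2+N^3R^3)$, for every $\nu>0$ and any nonzero magnitudes of the components.

### 4.4. Comparison of complexity

Table 1 lists bounds for the exact step that are uniform in the $I_n$. The gradient, the term $O(TR^2)$ and arbitrarily small losses in the exponents are omitted. For a fair comparison, the last column supplies the earlier methods with (2.1). CG is also given the reduction to order $NR^2$ and the fast product with $K$ from Lemma 4.4.

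**Table 1.** *Cost of the exact dGN step.*

| Method | Ordinary multiplication | Using (2.1) |
|---|---|---|
| Fast dGN [14] | $N^3R^6$ | $N^{2.25}R^{4.5}$ |
| Refined elimination [9, 17] | $NR^6$ | $NR^{4.5}$ |
| CG to termination [15, 16] | $N^2R^5$ | $N^2R^{4.25}$ |
| Theorem 4.1 | $N^2R^5$ (with $s=1$) | $N^2R^{4.094}$ |

By the last assertion of Theorem 4.1, the factor $N^2$ is absorbed once the gradient is counted. An improvement also holds without the recent bounds (2.1). The estimate $\omega(2)\le3.250035$ of [1] gives $\beta(1)<4.251$, whereas the square bound in [1] gives about $4.371$ for CG.

## 5. Complex-valued tensor factorization

For complex factors, $H_\mu=\mathcal J^H\mathcal J+\mu I$ and $C^{(n)}=A^{(n)H}A^{(n)}$.

**Theorem 5.1 (Faster dGN algorithm for complex tensors).** *The complex step $H_\mu^{-1}g$ can be computed exactly and deterministically within the bounds of Theorem 4.1.*

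*Proof.* By [14, Theorem 5.3], $H_\mu=G_\mu+ZKZ^H$, where $K$ is given by (3.3) and is Hermitian. Hence (3.4) holds with $Z^H$ in place of $Z^\top$ in the definitions of $u$, $\Psi$ and $w$. Now $(\Psi u)_n=C^{(n)}U_n\widetilde\Gamma^{(n)\top}$, and the proof of Lemma 4.4 applies to $\Phi$ and $\Phi^H$.

Regard $\Phi$ as a real matrix of order $2NR^2$. This preserves $\|\Phi\|$ and $\|\Phi^{-1}\|$, and it changes the cost of products by a constant factor. The argument of Section 4.2 then applies. ∎

## 6. A barrier at exponent four

A system of order $d$ with $O(d)$ nonzero entries can be solved in $O(d^2)$ operations by CG on the normal equations. To our knowledge, no bound $O(d^{2-c})$ with $c>0$ is known that is independent of the condition number and the accuracy. Kyng and Zhang [10] used reductions from general sparse systems as evidence that certain structured systems are hard. We give such a reduction for (3.1).

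**Theorem 6.1 (Reduction from sparse systems).** *Let $\gamma\ge3$. Suppose that a deterministic algorithm solves (3.1) for $N=3$, all real factors of size $2R\times R$, all $\mu>0$ and all right-hand sides, using $O(R^\gamma)$ arithmetic operations and comparisons.*

*Fix $h$. For each $d\times d$ sparsity pattern with at most $h$ positions in every row and column, there is a straight-line program of length*
$$O(d^{\gamma/2}\log^\gamma d)$$
*with inputs $S,b,\eta$ and the following property. For every nonsingular real $S$ with this pattern and every $b$, the output is defined for all sufficiently small $\eta>0$, and it tends to $S^{-1}b$ as $\eta\to0$.*

The proof is in Appendix C. Any $\gamma<4$ would thus give arbitrarily accurate solutions of sparse systems in a subquadratic number of operations that depends on neither conditioning nor accuracy. The theorem is a reduction, not an unconditional lower bound.

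## 7. Conclusions

For arbitrary real or complex factors, the exact dGN step has exponent at most $4.094$ in the rank. The exponent is $6$ in [14], and $4.25$ for the best earlier method combined with current matrix multiplication. Going below $4$ in general would require a subquadratic solver for sparse systems, and Theorem 4.1 reaches $4+\varepsilon$ if $\omega=2$. For fixed order and boundedly many outlying singular values, the cost falls to cubic in $R$. It remains open to close the gap between $4$ and $4.094$, and to find a numerically stable version of Algorithm 1.

## Appendix A. Proof of Theorem 4.3

Put $c=Db$, so that $y=DB^{-1}c$.

**Block Lanczos recurrence.** Let $V_0=V$. For $j\ge1$, let $V_j$ be $B^jV$ minus its orthogonal projection onto the range of $[V,\dots,B^{j-1}V]$. By Theorem 4.2, $\Delta_j=V_j^\top V_j$ is positive definite for $0\le j<\ell$, and $V_\ell=0$. Put $V_{-1}=0$ and $\Delta_{-1}=I$. Since $B$ is symmetric, the usual three-term recurrence holds:
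$$V_{j+1}=BV_j-V_j\Theta_j-V_{j-1}\Lambda_j,\qquad \Theta_j=\Delta_j^{-1}V_j^\top BV_j,\quad\Lambda_j=\Delta_{j-1}^{-1}\Delta_j.\tag{A.1}$$
We compute its coefficients without forming the $V_j$, by a block form of the standard divide-and-conquer method for Hankel systems [4].

Define formal power series
$$\Xi_{-1}=I,\qquad\Xi_j(z)=\sum_{i\ge0}V^\top B^{i+j}V_j\,z^i .$$
Then $\Xi_j(0)=\Delta_j$, and
$$z^2\,\Xi_{j+1}=\Xi_j(I-z\Theta_j)-\Xi_{j-1}\Lambda_j.\tag{A.2}$$
Indeed, the constant term on the right is $\Delta_j-\Delta_{j-1}\Lambda_j=0$. By (A.1), its coefficient of $z^i$ for $i\ge1$ is $V^\top B^{i+j-1}V_{j+1}$, which vanishes for $i=1$.

In particular, $\Theta_j=\Delta_j^{-1}\big(\Xi_j'(0)-\Xi_{j-1}'(0)\Lambda_j\big)$. So $\Xi_j$ and $\Xi_{j-1}$ modulo $z^2$ determine $\Delta_j,\Lambda_j,\Theta_j$ in $O(s^\tau)$ operations. Only positive definite matrices are inverted, and recursive block elimination does this without pivoting.

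**Computing the coefficients.** Rewrite (A.2) as
$$z^2[\Xi_{j+1},\Xi_j]=[\Xi_j,\Xi_{j-1}]\,\Pi_j,\qquad\Pi_j=\begin{bmatrix}I-z\Theta_j&z^2I\\-\Lambda_j&0\end{bmatrix}.$$
Given $[\Xi_j,\Xi_{j-1}]$ modulo $z^{2h}$, we compute the coefficients with indices $j,\dots,j+h-1$, together with the product $\Pi_j\cdots\Pi_{j+h-1}$, which has degree at most $2h$. The case $h=1$ was just treated. For $h>1$, put $h_1=\lfloor h/2\rfloor$ and $h_2=h-h_1$, and proceed as follows.

1. Recurse on the first $h_1$ indices.
2. Multiply the given pair by the resulting product and divide by $z^{2h_1}$. This gives $[\Xi_{j+h_1},\Xi_{j+h_1-1}]$ modulo $z^{2h_2}$.
3. Recurse on the remaining $h_2$ indices and multiply the two products.

Polynomials of degree $O(h)$ over any algebra can be multiplied in $O(h\log^2(2h))$ algebra operations [5]. Hence the whole recursion, started with $j=0$ and $h=\ell$, costs $O(\ell s^\tau\log^3(2\ell))$.

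Its input consists of $V^\top B^iV$ for $i<2\ell$. These matrices require $2\ell-1$ block products with $M$. Each product of $D$ or $V^\top$ with a $d\times s$ block costs $O(ds)$, for a total of $O(d^2)$.

**Solving the system.** With $\overline V=[V_0,\dots,V_{\ell-1}]$,
$$B^{-1}c=\overline V\big(\overline V^\top B\overline V\big)^{-1}\overline V^\top c.$$
We apply the three factors in turn.

First put $c_{j,i}=V_j^\top B^ic$ for $i+j<\ell$. The vectors $c_{0,i}$ need $\ell-1$ products of $B$ with a vector. By (A.1),
$$c_{j+1,i}=c_{j,i+1}-\Theta_j^\top c_{j,i}-\Lambda_j^\top c_{j-1,i}.$$
This gives $\overline V^\top c=(c_{j,0})_j$ in $O(\ell^2s^2)=O(d^2)$ operations.

Next, $\overline V^\top B\overline V$ is positive definite and block tridiagonal, with diagonal blocks $\Delta_j\Theta_j$ and adjacent blocks $\Delta_{j+1}$. Block elimination solves this system in $O(\ell s^\tau)$ operations. Call the solution $(e_j)_j$.

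It remains to evaluate $\sum_jV_je_j$. For $j=\ell-1,\dots,1$, replace every term of the form $B^iV_je$ by
$$B^{i+1}V_{j-1}e-B^iV_{j-1}\Theta_{j-1}e-B^iV_{j-2}\Lambda_{j-1}e,$$
and collect the coefficient vectors of like terms. Only pairs with $i+j<\ell$ occur, so this costs $O(\ell^2s^2)$. The result has the form $\sum_{i<\ell}B^iVe_i'$, which Horner's rule evaluates with $\ell-1$ products of $B$ with a vector. ∎

## Appendix B. Proof of Theorem 4.5

**Reduction.** Put $\mathsf C=Z^\top Z=\operatorname{blkdiag}(I_R\otimes C^{(n)})$ and $\Omega=Z^\top H_\mu Z$. Both are positive definite. The range of $Z$ is invariant under $G_\mu$ and $H_\mu$, and these two matrices agree on its orthogonal complement. Hence
$$x=G_\mu^{-1}(I-Z\mathsf C^{-1}Z^\top)g+Zv,\qquad\Omega v=Z^\top g.$$
The two summands are $H_\mu$-orthogonal. It therefore suffices to find $v$ to relative error $\delta$ in the $\Omega$-norm. The remaining work is $O(TR^2)$, because $T\ge NR$.

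By (3.2),
$$\Omega=\operatorname{blkdiag}\big((\Gamma^{(n)}+\mu I)\otimes I_R\big)\,\mathsf C+\mathsf CK\mathsf C,\tag{B.1}$$
so a product with $\Omega$ costs $O(NR^3)$.

Index entry $(i,r)$ of the $n$th block by $(n,i,r)$. The corresponding column of $\mathcal JZ$ is the $r$th rank-one term with its $n$th vector replaced by $a_i^{(n)}$. Thus
$$\Omega=\mathcal J_0^\top\big(C^{(N)}\otimes\dots\otimes C^{(1)}\big)\mathcal J_0+\mu\,\mathsf C,\tag{B.2}$$
where column $(n,i,r)$ of $\mathcal J_0$ is the coordinate tensor with index $i$ in mode $n$ and index $r$ in every other mode.

Let $\widehat\Omega$ be built in the same way from positive definite matrices $\widehat C^{(n)}$. These are also Gram matrices, so (B.1) and (B.2) both apply. Suppose that $\lambda_n\widehat C^{(n)}\preceq C^{(n)}\preceq\lambda_n'\widehat C^{(n)}$ with $0<\lambda_n\le1\le\lambda_n'$. Then (B.2) gives
$$\Big(\prod_n\lambda_n\Big)\widehat\Omega\preceq\Omega\preceq\Big(\prod_n\lambda_n'\Big)\widehat\Omega .$$
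By the standard convergence bound, CG preconditioned by $\widehat\Omega$ and started at zero needs
$$O\Big(\prod_n(\lambda'_n/\lambda_n)^{1/2}\,\log(2/\delta)\Big)$$
iterations. It remains to solve systems with $\widehat\Omega$.

**Part (a).** Let the given mode be $N$. Take $\widehat C^{(N)}$ to be the diagonal part of $C^{(N)}$, and leave the other Gram matrices unchanged. For $\lambda_N$ and $\lambda_N'$ take the extreme eigenvalues of the normalized Gram matrix. They enclose $1$, and their ratio is at most $\chi^2$.

Label $(n,i,r)$ by its mode-$N$ index, which is $i$ if $n=N$ and $r$ otherwise. By (B.2), entries of $\widehat\Omega$ between different labels vanish. So $\widehat\Omega$ is a direct sum of $R$ matrices of order $NR$. They can be formed from (B.1) and factored in $O(N^3R^4)$ operations. Each later solve costs $O(N^2R^3)$.

**Part (b).** In the expansion of $\widehat\Gamma^{(n)}$, every Hadamard product containing a diagonal factor is diagonal. Hence $\widehat\Gamma^{(n)}$ is a diagonal matrix plus a sum of at most $p$ rank-one matrices. We can therefore write
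$$\widehat{\mathsf C}=D_1+L_1,\qquad\operatorname{blkdiag}\big((\widehat\Gamma^{(n)}+\mu I)\otimes I_R\big)=D_2+L_2.$$
Here $D_1$ and $D_2$ are diagonal. Each $L_i$ is a product of two matrices with inner dimension at most $NpR$ and with $O(NpR^2)$ nonzero entries. By (B.1),
$$\widehat\Omega=\Omega_0+L_2\widehat{\mathsf C}+D_2L_1+L_1\widehat K\widehat{\mathsf C}+D_1\widehat KL_1,\qquad\Omega_0=D_2D_1+D_1\widehat KD_1.$$

Off its diagonal, the symmetric matrix $\Omega_0$ couples $(n,i,r)$ only to indices $(m,r,i)$. It is thus a direct sum of blocks of order at most $2N$, one for each unordered pair $\{i,r\}$. Its nullity is at most $4NpR$, since $\widehat\Omega$ is nonsingular.

Compute a basis $W$ of its kernel block by block. Then $\Omega_1=\Omega_0+WW^\top$ is nonsingular and has the same block structure. Finding $W$ and inverting $\Omega_1$ cost $O(N^3R^2)$.

We now have $\widehat\Omega=\Omega_1+PQ^\top$, where $P$ and $Q$ have at most $8NpR$ columns. Each of $P$, $Q^\top$ and $\Omega_1^{-1}$ can be applied in $O((Np+N^2)R^2)$ operations. The nonsingular matrix $I+Q^\top\Omega_1^{-1}P$ can therefore be formed and factored in $O((NpR)^3)$ operations. By the Woodbury identity, each solve with $\widehat\Omega$ then costs $O((NpR)^2)$. If all $\kappa_n=1$, then $\widehat\Omega=\Omega$ and one solve gives $v$ exactly. ∎

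## Appendix C. Proof of Theorem 6.1

We encode $S$ in an instance of (3.1) with complex factors, and then show that the assumed real algorithm can be evaluated arbitrarily close to that instance. No transpose in this appendix involves conjugation. Identity (3.2) is polynomial, so it remains valid.

**Step 1: factoring a sparse matrix.** Sparse matrices are also factored through switching networks in [7]. Pad $S$ with an identity block to order $q_0^2=O(d)$, where $q_0$ is a power of two, and regard vectors as $q_0\times q_0$ arrays. Let $h'\ge h+1$ be a fixed power of two.

By König's edge-colouring theorem, $I-S$ is a sum of $h'$ weighted permutation matrices, with zero weights allowed. It can therefore be applied by stacking $h'$ copies of the array, weighting the entries, permuting them, and adding the $h'$ blocks. Stacking and adding are left multiplications, and weighting is a Hadamard product.

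By Beneš's theorem [3], a permutation of $2^e$ positions is a product of $2e-1$ stages. Each stage exchanges some pairs of positions that differ in one fixed address bit. For a bit of the row address, let $\Sigma$ be the permutation matrix that flips it. For suitable $0/1$ masks $W'$ and $W''$, the stage is
$$Y\mapsto[\,I\ \ I\,]\left(\begin{bmatrix}W'\\W''\end{bmatrix}\circledast\Big(\begin{bmatrix}I\\\Sigma\end{bmatrix}Y\Big)\right).$$
A bit of the column address is treated in the same way from the right.

Pad all arrays and multipliers with zeros to size $q\times q$, where $q=2h'q_0$. We obtain
$$\mathcal T:=\mathcal T_{L-1}\cdots\mathcal T_0=(I-S)\oplus0,\qquad\mathcal T_a(Y)=P_a(W_a\circledast Y)Q_a,$$
with $3\le L=O(\log d)$. Each entry of $P_a,W_a,Q_a$ is either an entry of $I-S$ or a constant determined by the pattern. The map $I-\mathcal T=S\oplus I$ is nonsingular.

**Step 2: two matrix equations.** Define matrices $P,Q,W$ with $L\times L$ blocks of order $q$, indexed modulo $L$. Their only nonzero blocks are
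$$P_{a+1,a}=P_{a,a+1}^\top=P_a,\qquad Q_{a,a+1}=Q_{a+1,a}^\top=Q_a,\qquad W_{a,a}=W_a,\qquad W_{a+1,a}=\mathbf 1\mathbf 1^\top.$$
Thus $P$ and $Q$ are symmetric. Let $B$ contain the zero-padded array of $b$ in block $(0,0)$ and zeros elsewhere. Consider
$$X+P(W\circledast Y)=0,\qquad Y+(W\circledast X)Q=B.\tag{C.1}$$
On the diagonal and subdiagonal blocks, these equations read
$$X_{a+1,a}=-P_a(W_a\circledast Y_{a,a}),\qquad Y_{a+1,a+1}=B_{a+1,a+1}-X_{a+1,a}Q_a,\tag{C.2}$$
$$X_{a,a}=-P_a^\top Y_{a+1,a},\qquad Y_{a+1,a}=-(W_{a+1}\circledast X_{a+1,a+1})Q_a^\top.\tag{C.3}$$

Going once around the cycle in (C.2) gives $(I-\mathcal T)Y_{0,0}=B_{0,0}$. Hence $Y_{0,0}$ contains $S^{-1}b$, and all blocks in (C.2) are uniquely determined.

In (C.3), put $\overline X_a=W_a\circledast X_{a,a}$. Then $\overline X_a=\mathcal T_a^\top\overline X_{a+1}$, so $(I-\mathcal T^\top)\overline X_0=0$. It follows that all blocks in (C.3) vanish.

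Thus $W\circledast X$ and $W\circledast Y$ are determined, and (C.1) then determines the remaining blocks. The square system (C.1) is therefore nonsingular.

**Step 3: a CP instance.** Put $R=2Lq=O(\sqrt d\log d)$, $\mu=1$, and
$$C^{(1)}=\begin{bmatrix}P&0\\0&0\end{bmatrix},\qquad C^{(2)}=\begin{bmatrix}0&0\\0&Q\end{bmatrix},\qquad C^{(3)}=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix}.$$
Let $w=(w_1,w_2,w_3)$ have $w_1=w_3=0$ and $w_2=\begin{bmatrix}0&0\\B^\top&0\end{bmatrix}$. With $\mathrm i^2=-1$, define
$$A^{(n)}=\frac12\begin{bmatrix}C^{(n)}+I\\ \mathrm i\,(C^{(n)}-I)\end{bmatrix},\qquad E_n=\begin{bmatrix}w_n\\ \mathrm i\,w_n\end{bmatrix}.$$
Then $A^{(n)\top}A^{(n)}=C^{(n)}$ and $A^{(n)\top}E_n=w_n$.

The three matrices $C^{(n)}$ have disjoint supports. So all $\Gamma^{(n)}=0$ and $G_\mu=I$. Moreover, $C^{(1)}(C^{(2)}\circledast U)=C^{(2)}(C^{(1)}\circledast U)=0$ for every $U$. The system $\Phi u=w$ becomes
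$$\begin{aligned}
U_1+C^{(1)}(C^{(3)}\circledast U_2^\top)&=0,\\
U_2+C^{(2)}(C^{(3)}\circledast U_1^\top)&=w_2,\\
U_3+C^{(3)}\big(C^{(2)}\circledast U_1^\top+C^{(1)}\circledast U_2^\top\big)&=0.
\end{aligned}$$
The first two equations say exactly that
$$U_1=\begin{bmatrix}0&X\\0&0\end{bmatrix},\qquad U_2=\begin{bmatrix}0&0\\Y^\top&0\end{bmatrix},$$
where $X$ and $Y$ satisfy (C.1). The third equation determines $U_3$.

Hence $\Phi$ and $H_\mu$ are nonsingular. By (3.4), $S^{-1}b$ can be read from $U_2=A^{(2)\top}X_2$, where $x=(X_1,X_2,X_3)$ solves (3.1). Building the instance and forming this product cost $O(R^3)$.

**Step 4: evaluating the real algorithm.** For fixed $R$, the assumed algorithm has finitely many computation paths. They partition its open input domain into semialgebraic sets, so one path is followed on a set with nonempty interior. The arithmetic operations on this path form a straight-line program. Its outputs agree with $(\mathcal J^\top\mathcal J+\mu I)^{-1}g$ on an open set, and hence as rational functions.

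There is consequently a nonzero polynomial $f$ such that, at every complex input with $f\ne0$, the program divides by no zero and returns this value. Complex arithmetic is simulated over the reals at a constant factor.

Fix a real vector $\xi$ at which the top-degree homogeneous part of $f$ is nonzero. Let $\zeta$ be the input built in Step 3. The polynomial $\eta\mapsto f(\zeta+\eta\xi)$ is nonzero, so the program is defined at $\zeta+\eta\xi$ for all sufficiently small $\eta>0$. Since $H_\mu$ is nonsingular at $\zeta$, its output tends to $x$ as $\eta\to0$.

Multiply the second output block by $A^{(2)\top}$ and take the real parts of the relevant entries. The result tends to $S^{-1}b$. The total length is $O(R^\gamma)=O(d^{\gamma/2}\log^\gamma d)$. ∎
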